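\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE Memory properties of transformations of\\[4pt] non-stationary linear processes}

\bigskip\bigskip
\textbf{Abstract}
\end{center}
Let $X_n$ be a non-stationary linear process with regular coefficients and memory parameter $1/2<d<3/2$, such as a FARIMA$(p,d,q)$ process or a random walk. The innovations need not be Gaussian; we assume that they have a density of bounded variation with sufficiently fast polynomial decay. For every non-constant measurable $K$ of polynomial growth, we find the asymptotic autocovariances of the differences of $K(X_n)$. We also determine, up to constant factors, the low frequency spectral density of every limit of their autocorrelations. Such a transformation can neither increase the memory nor create antipersistence. If $K$ has a spectral rank $k\le1$, an index which depends on $K$ alone, then $K(X_n)$ asymptotically has memory parameter $\tilde d=\max\{0,1/2+k(d-1/2)\}$. Every value in $[0,d]$ occurs. This answers a question of Sang and Sang, and we also prove their conjecture on polynomials. For two classes of transformations, which include polynomials, indicators and option payoffs, the local Whittle estimator computed from $K(X_n)$ converges to $\tilde d$ whenever $0<\tilde d\le1$.

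\medskip
\noindent Key words and phrases: linear process, local time, local Whittle estimator, long memory, nonlinear transformation, non-stationary, spectral rank

\medskip
\noindent\textit{MSC 2020 subject classification}: 62M10, 62M15, 60G22

\section{Introduction}
Let
\begin{equation}\label{model}
X_n=\sum_{j=1}^nY_j,\qquad Y_j=\sum_{i=0}^\infty a_i\varepsilon_{j-i},\qquad X_0=0,
\end{equation}
where the $\varepsilon_i$ are i.i.d.\ with mean zero and variance one, and the spectral density of $Y_j$ has order $|\lambda|^{2-2d}$ at the origin for some $1/2<d<3/2$. Then $X_n$ is a Type I non-stationary process with memory parameter $d$. The unit root case is $d=1$. We ask for the memory parameter of a transformed series $K(X_n)$.

For stationary series the answer is given by a rank. If $0<d<1/2$ and $K$ has rank $k\in\{1,2,\dots\}$, then under regularity conditions the transformed series has memory parameter
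\begin{equation}\label{rule}
1/2+k(d-1/2)
\end{equation}
whenever this number is positive. Dittmann and Granger (2002) obtained this rule for Gaussian processes, with the Hermite rank. Sang and Sang (2017) obtained it for non-Gaussian FARIMA processes, with the power rank of Ho and Hsing (1997).

The non-stationary question goes back to Granger and Hallman (1991), who examined particular functions of a random walk. Dittmann and Granger (2002) showed that squaring a non-stationary Gaussian fractional process preserves $d$. Sang and Sang (2017) proved this without Gaussianity for $1/2<d<1$. They conjectured from simulations that all polynomials preserve $d$, observed that the power rank seems to play no role, and left general transformations as an open question.

Some other families have been analyzed. Miller and Park (2010) showed that integrable functions of a random walk can have hyperbolically decaying asymptotic autocorrelations, which correspond to the parameter $1/4$ when the variance is finite. See also Kasparis, Phillips and Magdalinos (2014) for sample covariances of integrable functions. In physics, Yadav, Ramaswamy and Dhar (2013, 2017) calculated the spectral exponent of $\mathrm{sgn}(x)|x|^\alpha$, $0\le\alpha\le1$, applied to Brownian or Gaussian noise with a low frequency cutoff. Their exponent is (\ref{rule}) with $k=\min(\alpha+1/2,1)$. Limit theorems for the sums $\sum K(X_t)$ are due to Park and Phillips (1999), Jeganathan (2004) and Wang and Phillips (2009), among others.

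We treat all measurable $K$ of polynomial growth, under Conditions \ref{c1} and \ref{c2} below. No smoothness, homogeneity or integrability of $K$ is required. We show that the autocorrelations of the differences of $K(X_n)$ are asymptotically those of a mixture of the processes $e^{iuX_n}$. The mixing law is a spectrum of the function $K$, in the spirit of the generalized harmonic analysis of Wiener (1930). We then prove a two-sided estimate for the spectral density, uniformly over all mixing laws. When the mixing law converges and the limit has a power-like mass near zero, the rule (\ref{rule}) holds again, truncated at zero. However, the integer $k\ge1$ is replaced by a real number $k\le1$, which may be negative. Unlike the power rank, this number does not depend on the distribution of the process. Finally, for two classes of transformations with memory in $(0,1]$, we show that the local Whittle estimator recovers this memory from a single path.

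We write $H=d-1/2$, $\br{x}=1+|x|$, $\Delta x_n=x_n-x_{n-1}$ and $\hat f(u)=\int e^{-iux}f(x)dx$. The $L^2$ norm of a random variable or of a function on $\R$ is $\|\cdot\|$, and $\varphi_R$ is the $N(0,R^2)$ density. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Functions which agree almost everywhere are identified.

Section \ref{main} contains the results on the memory of $K(X_n)$. Section \ref{est} deals with estimation, and Section \ref{opt} with option processes. All proofs are in Section \ref{proofs}.

\section{Transformations of non-stationary processes}\label{main}
Put $b_j=a_0+\dots+a_j$, with $b_j=0$ for $j<0$. Let $\sigma_n=\|X_n\|$ and $W_n=K(X_n)$.

\begin{condition}\label{c1}
$1/2<d<3/2$, $b_0=1$, $b_j\sim bj^{d-1}$ for some $b\ne0$, and $\Delta^ib_j=\mathcal O(j^{d-1-i})$ for $i=1,2,3$.
\end{condition}

\begin{condition}\label{c2}
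$\varepsilon_1$ has a density $p$ of bounded variation, and $p(x)\le C\br{x}^{-\nu-2}$ for an integer $\nu\ge4$.
\end{condition}

Condition \ref{c1} holds for FARIMA$(p,d,q)$ processes, where $\sum b_jz^j=(1-z)^{-d}\theta(z)/\phi(z)$, provided that $\theta(1)\neq0$ and $\phi$ has no zero in the closed unit disk. Condition \ref{c2} holds for the standardized normal, uniform and exponential laws, and for Student laws with at least $\nu+1$ degrees of freedom.

Throughout, $K$ is real, measurable and non-constant, and $|K(x)|\le C\br{x}^r$ for some $r\ge0$. Theorems \ref{t1} and \ref{t3} use the following bound, which we have not tried to optimize:
\begin{equation}\label{nu}
\nu\ge16(2r+1)/\min(H,1-H).
\end{equation}

Following Dittmann and Granger (2002) and Sang and Sang (2017), we measure the memory of a non-stationary series through its differences.

\begin{definition}\label{dLM}
$W_n$ is asymptotically LM$(\tilde d)$ if $\Corr(\Delta W_n,\Delta W_{n+h})$ converges for every $h$ as $n\to\infty$, and the limit has a spectral density $f(\lambda)=|\lambda|^{2-2\tilde d+o(1)}$ as $\lambda\to0$. The order is exact if $f(\lambda)\asymp|\lambda|^{2-2\tilde d}$ near zero.
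\end{definition}

We attach a spectrum to $K$ as follows. Write
\begin{equation}\label{g}
K=g+G,\qquad G(x)=\int_0^\infty K(x-y)e^{-y}dy.
\end{equation}
Then $G'=g$, so $g\neq0$. In the sense of distributions, $\hat g(u)=\widehat{K'}(u)/(1+iu)$. Thus $g$ resembles $K'$ at low frequencies, but it is a function even if $K$ is nowhere continuous. For $R\ge1$ define
\[
e_R=\int g^2\varphi_R\,dx,\qquad \mu_R(du)=\frac1{\pi e_R}\Big|\widehat{g\sqrt{\varphi_R}}(u)\Big|^2du,\quad u>0.
\]
We regard $\mu_R$ as a probability measure on the compact interval $[0,\infty]$.

\begin{definition}
$K$ has spectral law $\mu$ if $\mu_R\to\mu$ weakly on $[0,\infty]$ as $R\to\infty$. It has spectral rank $k\in[-\infty,1]$ if, in addition,
\[
\lim_{v\downarrow0}\frac{\log\mu([0,v])}{\log v}=2(1-k).
\]
\end{definition}

For $0<u<\infty$ and $h\in\mathbb Z$ let
\[
V_u(h)=(1+u^{-2})\,\E|e^{iuX_{|h|}}-1|^2,\qquad \gamma_u(h)=\tfrac12\{V_u(h+1)+V_u(h-1)\}-V_u(h).
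\]
These functions extend continuously to $u\in[0,\infty]$, with $V_0(h)=\sigma_{|h|}^2$ and $V_\infty(h)=2I(h\ne0)$. Hence $\gamma_0$ is the autocovariance of $Y_n$, and $\gamma_\infty$ is that of a differenced white noise. Also $\gamma_u(0)=V_u(1)\asymp1$. For a probability measure $\mu$ on $[0,\infty]$, put $\gamma_\mu=\int\gamma_u\,\mu(du)$.

\begin{theorem}\label{t1}
Assume Conditions \ref{c1} and \ref{c2} and (\ref{nu}). Then for all fixed integers $i,j$, as $n\to\infty$,
\[
\Cov(\Delta W_{n+i},\Delta W_{n+j})=e_R\{\gamma_{\mu_R}(i-j)+o(1)\},\qquad R=\sigma_n.
\]
\end{theorem}

This theorem does not require $K$ to have a spectral law. The next one gives the low frequency behavior of all the covariances that can appear in it.

\begin{theorem}\label{t2}
Assume Conditions \ref{c1} and \ref{c2}. For every probability measure $\mu$ on $[0,\infty]$, the sequence $\gamma_\mu$ has a spectral density $f_\mu$, and
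\begin{equation}\label{two}
f_\mu(\lambda)\asymp\lambda^2\Big(1+\int_{\lambda^H}^1\mu([0,v])\,v^{-3-1/H}dv\Big),\qquad0<\lambda\le\lambda_0.
\end{equation}
Neither $\lambda_0>0$ nor the implied constants depend on $\mu$.
\end{theorem}

Together they yield the rank rule.

\begin{theorem}\label{t3}
Assume Conditions \ref{c1} and \ref{c2} and (\ref{nu}).

(i) Every subsequential limit of $(\Corr(\Delta W_n,\Delta W_{n+h}))_{h\in\mathbb Z}$ has a spectral density $f$ with $c\lambda^2\le f(\lambda)\le C\lambda^{2-2d}$ for $0<\lambda\le\lambda_0$.

(ii) If $K$ has spectral law $\mu$, these correlations converge to $\gamma_\mu(h)/\gamma_\mu(0)$. If $K$ has spectral rank $k$, then $K(X_n)$ is asymptotically LM$(\tilde d)$ with
\begin{equation}\label{dt}
\tilde d=\max\{0,\ 1/2+k(d-1/2)\}.
\end{equation}

(iii) The order is exact if $kH<-1/2$. If $\mu([0,v])\asymp v^{2-2k}$ near zero, it is also exact for $kH>-1/2$, while $f(\lambda)\asymp\lambda^2\log(1/\lambda)$ for $kH=-1/2$.
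\end{theorem}

By part (i), a transformation of polynomial growth cannot strengthen the memory, and it cannot produce antipersistence. The rank is easy to find for the following two types.

\medskip\noindent
{\bf Type A.} $g\in L^2(\R)$ and $\hat g(u)\sim c_0u^{1/2-k}$ as $u\downarrow0$, for some $k<1$ and some complex $c_0\ne0$.

\medskip\noindent
{\bf Type B.} $g(x)=(c_\pm+o(1))|x|^\beta$ as $x\to\pm\infty$, for some $\beta>-1/2$ and some real $c_\pm$, not both zero.

\begin{proposition}\label{p1}
(i) A function of type A has spectral law proportional to $|\hat g(u)|^2du$, and spectral rank $k$.

(ii) A function of type B has spectral law $\delta_0$, and spectral rank $1$.

(iii) A periodic $K$ has spectral rank $-\infty$.

(iv) Every probability measure on $[0,\infty]$ is the spectral law of some $K$ with $r=1$.
\end{proposition}

By (iv), when (\ref{nu}) holds with $r\ge1$, the possible limiting autocorrelations are precisely the sequences $\gamma_\mu/\gamma_\mu(0)$. In particular every $\tilde d\in[0,d]$ is attained.

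The relation $\hat g=\widehat{K'}/(1+iu)$ gives simple criteria. If $K$ has bounded variation and $K(\infty)\ne K(-\infty)$, it is of type A with $k=1/2$. Suppose that $K$ is bounded, $\int\br{x}^j|K|<\infty$, and $\int x^jK$ is its first nonzero moment. Then it is of type A with $k=-j-1/2$. If $K$ is locally absolutely continuous and $K'$ has the tails required of $g$ in type B, then $K$ is of type B by (\ref{g}). Table \ref{tab} lists some examples.

\begin{table}[ht]
\centering
\caption{Spectral ranks and memory parameters, $1/2<d<3/2$.}\label{tab}
\medskip\small
\begin{tabular}{l|ccc}
\hline\hline
$K(x)$&Type&$k$&$\tilde d$\\ \hline
polynomials; $|x|^\alpha$, $\alpha>1/2$&B&$1$&$d$\\
$|x|^\alpha$, $0<\alpha<1/2$&A&$\alpha+1/2$&$1/2+(\alpha+1/2)H$\\
$I(x\le c)$; $1/(1+e^{-x})$; $\log(1+x^2)$&A&$1/2$&$d/2+1/4$\\
bounded, integrable, $\int K\ne0$&A&$-1/2$&$3/4-d/2$\\
$xe^{-x^2}$&A&$-3/2$&$\max(0,5/4-3d/2)$\\
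$\sin x$&&$-\infty$&$0$\\
\hline\hline
\end{tabular}
\end{table}

For polynomials no density is needed, and the natural moment condition suffices. The following result contains the conjecture of Sang and Sang (2017).

\begin{proposition}\label{p2}
Assume Condition \ref{c1}. Let $K$ be a polynomial of degree $r\ge1$ and let $\E\varepsilon_1^{2r}<\infty$. Then $\Corr(\Delta W_n,\Delta W_{n+h})\to\Corr(Y_0,Y_h)$, and $K(X_n)$ is asymptotically LM$(d)$ with exact order.
\end{proposition}

\begin{remark}
Theorem \ref{t1} needs some restriction on growth. For $K(x)=e^x$ we have $g=K/2$ and $\mu_R\to\delta_0$. For a Gaussian random walk the formula would then predict uncorrelated differences. But $\Delta W_n=W_{n-1}(e^{\varepsilon_n}-1)$, and a direct computation shows that the correlation at lag one has a positive limit.
\end{remark}

\section{Estimation of the memory parameter}\label{est}
Definition \ref{dLM} involves expectations, and these need not describe a typical path. For instance, $\Delta I(X_n\le0)$ vanishes with probability tending to one. We now show that $\tilde d$ is nevertheless what a standard estimator finds.

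Let $\lambda_j=2\pi j/n$ and $I_j=|\sum_{t=1}^nW_te^{-it\lambda_j}|^2$. The local Whittle estimator $\hat d$ (K\"unsch, 1987; Robinson, 1995) minimizes
\[
\mathcal R(\delta)=\log\sum_{j=1}^m(j/m)^{2\delta}I_j-\frac{2\delta}m\sum_{j=1}^m\log(j/m)
\]
over a compact interval. We assume that $\tilde d$ is an interior point of this interval.

\begin{theorem}\label{t4}
Assume Conditions \ref{c1} and \ref{c2}. Let $K$ be of type A, or of type B with $2\beta+4\le\nu$. Suppose that $\tilde d$ in (\ref{dt}) satisfies $0<\tilde d\le1$. If $m\to\infty$ and $m/n\to0$, then $\hat d\to\tilde d$ in probability.
\end{theorem}

For $K(x)=x$, consistency is due to Velasco (1999) and Phillips and Shimotsu (2004). The latter paper shows that it fails for $d>1$, so the restriction $\tilde d\le1$ cannot be dropped. We do not treat estimation when $\tilde d=0$. In the proof, the level of the averaged periodogram stays random in the limit; for type A it involves the local time of a fractional Brownian motion. The estimator is consistent because it does not depend on this level.

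\section{Application in option processes}\label{opt}
Let $X_n$ be the price of an asset, measured from its initial value, and assume the conditions of Theorem \ref{t3} with $r=1$. The call payoff $(x-C)^+$ and the put payoff $(C-x)^+$ are of type B with $\beta=0$. They therefore have memory parameter $d$ at every fixed strike price $C$.

Combinations of calls behave differently. The bull spread $(x-C_1)^+-(x-C_2)^+$, $C_1<C_2$, has rank $1/2$, as does the digital payoff $I(x>C)$. Both have memory parameter $d/2+1/4$. The butterfly spread
\[
(x-C+a)^+-2(x-C)^++(x-C-a)^+,\qquad a>0,
\]
is integrable with integral $a^2$. It has rank $-1/2$ and memory parameter $3/4-d/2$, which decreases when the memory of the asset increases.

For a unit root price, the call, the bull spread and the butterfly thus have memory parameters $1$, $3/4$ and $1/4$. By Theorem \ref{t4}, these are also the limits of the local Whittle estimator. A fractional estimate for a payoff series is therefore compatible with independent price changes.

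\section{Proofs}\label{proofs}
Let $\mathcal F_j=\sigma(\varepsilon_i:i\le j)$ and $\mathcal P_j=\E(\cdot|\mathcal F_j)-\E(\cdot|\mathcal F_{j-1})$. A \emph{linear form} is a variable $\xi=\sum c_j\varepsilon_j$ with $\sum c_j^2<\infty$. Rosenthal's inequality gives $\E|\xi|^\nu\le C\|\xi\|^\nu$. By Condition \ref{c1},
\begin{equation}\label{rep}
X_h=\sum_{j\ge0}(b_j-b_{j-h})\varepsilon_{h-j},\qquad\max_j|b_j-b_{j-h}|\le C\max(1,h^{d-1}).
\end{equation}
Riemann sums give $\sigma_h^2\sim\sigma^2h^{2H}$ with $\sigma>0$. The increments of $X_n$ are stationary and the coefficients in (\ref{rep}) are $o(\sigma_h)$. By Lindeberg's theorem, the finite-dimensional laws of $n^{-H}X_{[ny]}$ converge to those of a fractional Brownian motion $B_y$ with $\E B_y^2=\sigma^2y^{2H}$.

Let $\chi(u)=\E e^{iu\varepsilon_1}$. We have $|\chi(u)|^2\le1-u^2/2$ near zero, $|\chi(u)|<1$ for $u\ne0$, and $|\chi(u)|\le C/|u|$. Hence $|\chi(u)|\le(1+cu^2)^{-1/2}$. Put $\Phi_h(u)=\E e^{iuX_h}$ and $\pi_h(u)=\prod_{0\le j<h}\chi(ub_j)$. At least $ch$ of the indices $j<h$ satisfy $|b_j|\ge ch^{d-1}$, so for $h\ge1$
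\begin{equation}\label{cf}
|\Phi_h(u)|\le|\pi_h(u)|\le(1+cu^2h^{2d-2})^{-ch}\le\exp\{-c\min(u^2h^{2H},h)\}.
\end{equation}

For $z\neq0$, let $P_z$ be the symmetric stable density with characteristic function $y\mapsto\exp(-\sigma^2z^2|y|^{2H}/2)$. It is continuous and strictly positive, and $P_1(x)\sim cx^{-1-2H}$ as $x\to\infty$ (Zolotarev, 1986, Chapter 2). By scaling,
\begin{equation}\label{stable}
\lim_{z\downarrow0}z^{-2}P_z(1)\in(0,\infty),\qquad P_z(1)\le C|z|^{-1/H},\qquad P_u(x)=|x|^{-1}P_{u|x|^{-H}}(1).
\end{equation}

\subsection{Proofs of Theorem \ref{t1} and Propositions \ref{p1}, \ref{p2}}
The first lemma separates the position of the process from its next increment. We need a small relative error, since $K$ may vary mostly in regions which $X_n$ rarely visits.

\begin{lemma}\label{dec}
Assume the conditions of Theorem \ref{t1}. Fix integers $i$ and $h\ge1$, put $s=n+i$, and let $p_h$ be the density of $X_h$. There are functions $q_n^\pm\ge0$ with $\int\br{y}^{4r+2}|q_n^\pm-p_h|dy\to0$ such that, for each measurable $F$ with $0\le F(x,y)\le C\br{x}^{2r}\br{y}^{2r}$,
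\begin{align*}
\E F(X_s,X_{s+h}-X_s)&\le\iint F(x,y)\varphi_{\sigma_n}(x)q_n^+(y)\,dx\,dy+\mathcal O(n^{-2}),\\
\E F(X_s,X_{s+h}-X_s)&\ge\iint F(x,y)\varphi_{\sigma_n}(x)q_n^-(y)\,dx\,dy-\mathcal O(n^{-2}).
\end{align*}
\end{lemma}

\pf{Proof.} Let $N=[\sqrt n]$ and $\eta=\min(H,1-H)/4$, so that $\eta\nu\ge8r+4$. Write
\[
X_s=U+U',\qquad X_{s+h}-X_s=\xi+Z+\varepsilon_{s+h},
\]
where $U$ and $\xi$ are the conditional expectations of the left sides given $\mathcal F_{s-N}$. Then $(U,\xi)$, $(U',Z)$ and $\varepsilon_{s+h}$ are independent. Moreover $\|U'\|\le Cn^{H/2}$ and $\|\xi\|\le Cn^{(H-1)/2}$. So the events $\Omega=\{|U'|<\sigma_nn^{-\eta}\}$ and $\Omega'=\{|\xi|<n^{-\eta}\}$ fail with probability $\mathcal O(n^{-\eta\nu})$.

We first expand the density $p_U$ of $U$ by the Edgeworth method. Let $\tau=\|U\|=\sigma_n(1+\mathcal O(n^{-\eta}))$. By (\ref{rep}), the coefficients of $U/\tau$ are $\mathcal O(n^{-4\eta})$. Hence, for $|w|\le\log n$,
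\[
\log\E e^{iwU/\tau}=-w^2/2+\Pi_n(w)+\mathcal O(|w|^\nu n^{-4\eta(\nu-2)}),
\]
where $\Pi_n$ is a polynomial of degree less than $\nu$ with coefficients $\mathcal O(n^{-4\eta})$. The innovations with times in $(0,s/2]$ give $|\E e^{iwU/\tau}|\le(1+cw^2/n)^{-cn}$. The integral of this bound over $|w|>\log n$ is smaller than any power of $n$. Expand $e^{\Pi_n}$ to order $\nu-1$ and invert the Fourier transform. This gives, uniformly in $x$,
\[
\tau p_U(\tau x)=\varphi_1(x)(1+\Pi_n^*(x))+\mathcal O(n^{-\eta\nu}),
\]
where the polynomial $\Pi_n^*$ has bounded degree and coefficients $\mathcal O(n^{-4\eta})$. It follows that, uniformly in $x\in\R$ and $|z|\le\sigma_nn^{-\eta}$,
\begin{equation}\label{edge}
p_U(x-z)=(1+o(1))\varphi_{\sigma_n}(x)+\mathcal O(n^{-\eta\nu}).
\end{equation}
Indeed, for $|x|\le\sigma_n\log n$ the ratio of the two main terms tends to one. For other $x$, both are smaller than any power of $n$.

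We may assume that $F(x,y)=0$ for $|x|>n^2$, since this changes each side by $\mathcal O(n^{-2})$. Let $p^+(y)$ and $p^-(y)$ be the supremum and the infimum of $p$ on $(y-n^{-\eta},y+n^{-\eta})$. The expectation in the lemma is the mean of $\int F(U+U',y)p(y-Z-\xi)dy$. On $\Omega'$, this variable lies between the two variables $\int F(U+U',y)p^\pm(y-Z)dy$. All three have $L^2$ norm $\mathcal O(n^{4r})$. So the indicators of $\Omega$ and $\Omega'$ can be inserted or removed at a cost $\mathcal O(n^{4r-\eta\nu/2})=\mathcal O(n^{-2})$. Up to this error, the expectation lies between the two numbers
\[
\iint F(x,y)\,\E[I_\Omega\,p_U(x-U')p^\pm(y-Z)]\,dx\,dy.
\]
Insert (\ref{edge}). Its additive error contributes $\mathcal O(n^{4r+2-\eta\nu})=\mathcal O(n^{-2})$. We obtain the two inequalities with $q_n^\pm(y)=(1\pm o(1))\E[I_\Omega\,p^\pm(y-Z)]$.

Finally, $p_h(y)=\E p(y-Z-\xi)$. Since $p$ has bounded variation, $\int|p^\pm-p|\le Cn^{-\eta}$ and $\int|p(\cdot-\xi)-p|\le C|\xi|$. Thus $\int|q_n^\pm-p_h|\to0$. The integrals $\int\br{y}^\nu(q_n^\pm+p_h)$ are bounded, and the Cauchy--Schwarz inequality gives the weighted convergence. \done

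\pf{Proof of Theorem \ref{t1}.} Let $w=\sqrt{\varphi_R}$, so that $e_R=\|wg\|^2\ge c/R$. By (\ref{g}),
\[
K(x+y)-K(x)=T_yg(x),\qquad T_yf(x):=f(x+y)-f(x)+\int_0^yf(x+z)dz.
\]
The ratio $w(x-z)/w(x)$ tends to one uniformly for $|z|\le\sqrt R$ and $|x|\le R\log R$. Since $g$ has polynomial growth, the remaining $x$ contribute less than any power of $R$ to the next norm. Therefore
\begin{equation}\label{comm}
\sup_{|z|\le\sqrt R}\|(w(\cdot-z)-w)g\|=o(e_R^{1/2}).
\end{equation}
Consequently $\|wT_yg-T_y(wg)\|\le o(e_R^{1/2})\br{y}$, uniformly for $|y|\le\sqrt R$.

Put $D_R(y)=e_R^{-1}\|wT_yg\|^2$. The operator $T_y$ has Fourier multiplier $(e^{iuy}-1)(1+1/(iu))$. By Plancherel's theorem, for each $y$,
\[
D_R(y)-\int(1+u^{-2})|e^{iuy}-1|^2\mu_R(du)\to0.
\]
The integral is at most $4+y^2$, and $D_R(y)\le C\br{y}^2$ for $|y|\le\sqrt R$. For $|y|>\sqrt R$ the growth of $K$ gives $D_R(y)\le CR(R+|y|)^{2r}$. So $D_R(y)\le C\br{y}^{4r+2}$ in all cases.

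Now take $R=\sigma_n$ and note that $n^{-2}=o(e_R)$. Lemma \ref{dec} with $F=(K(x+y)-K(x))^2$ and dominated convergence give
\begin{equation}\label{vario}
\E(W_{s+h}-W_s)^2=e_R\Big\{\int V_u(h)\mu_R(du)+o(1)\Big\}.
\end{equation}
Next apply the lemma to the positive and negative parts of $K(x+y)-K(x)$. Their integrals against $\varphi_R$ are at most $(e_RD_R(y))^{1/2}$, so
\[
\E(W_{s+1}-W_s)=\int\Big(\int w^2T_yg\,dx\Big)p_1(y)dy+o(e_R^{1/2}).
\]
We have $\|w(\cdot-z)-w\|\to0$ locally uniformly in $z$. Together with (\ref{comm}), this shows that the inner integral is $y\int w^2g\,dx+o(e_R^{1/2})$ for each $y$. Since $\int yp_1(y)dy=0$, dominated convergence gives $\E(W_{s+1}-W_s)=o(e_R^{1/2})$. The theorem follows from (\ref{vario}) and the identity
\[
2\Delta W_s\Delta W_t=(W_t-W_{s-1})^2+(W_{t-1}-W_s)^2-(W_t-W_s)^2-(W_{t-1}-W_{s-1})^2.
\]
\done

\pf{Proof of Proposition \ref{p1}.} Let $\omega$ be real, continuous and compactly supported. By (\ref{comm}) and Plancherel's theorem,
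\begin{equation}\label{test}
\int|\hat\omega|^2d\mu_R=\frac{\int(\omega*g)^2\varphi_R}{\int g^2\varphi_R}+o(1).
\end{equation}
By the Stone--Weierstrass theorem, the functions $|\hat\omega|^2$ and $1$ span a dense subspace of $C[0,\infty]$. So it suffices to find the limit of the ratio in (\ref{test}).

In case (i) the limit is $\|\omega*g\|^2/\|g\|^2$, and $\mu([0,v])\sim cv^{2-2k}$. In case (ii) we have $\omega*g(x)=(\hat\omega(0)c_\pm+o(1))|x|^\beta$, and bounded sets are negligible because $\beta>-1/2$. The limit is then $|\hat\omega(0)|^2$. In case (iii), $g$ is periodic with mean zero. By Parseval's identity, $\mu$ exists and is carried by the positive multiples of the basic frequency.

For (iv), choose finite numbers $u_j\ge j^{-1/2}$ whose empirical distributions converge to $\mu$. Let $g(x)=\cos(u_jx)$ for $j^2\le|x|<(j+1)^2$, $j\geq1$, and $g=0$ on $(-1,1)$. Then $K(x)=g(x)+\int_0^xg$ has this $g$ in (\ref{g}). On each interval of index $j$, except near its ends, $\omega*g$ is a sinusoid of amplitude $|\hat\omega(u_j)|$. As $ju_j\to\infty$, its mean square there is $|\hat\omega(u_j)|^2/2+o(1)$. The numerator in (\ref{test}) is thus $\sum_j(2j+1)\varphi_R(j^2)|\hat\omega(u_j)|^2+o(1)$. By summation by parts it tends to $\frac12\int|\hat\omega|^2d\mu$. In the same way the denominator tends to $\frac12$. \done

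\pf{Proof of Proposition \ref{p2}.} We may take $K$ monic. With $N=[\sqrt n]$, let $U=\E(X_n|\mathcal F_{n-N})/\sigma_n$ and $Z_j=Y_{n+j}-\E(Y_{n+j}|\mathcal F_{n-N})$. For fixed $j$, Rosenthal's inequality shows that these variables are bounded in $L^{2r}$, and that $X_{n+j}/\sigma_n-U$ and $Y_{n+j}-Z_j$ tend to zero in $L^{2r}$. Factor $Y_{n+j}$ out of $\Delta W_{n+j}$ and use H\"older's inequality. This gives
\[
\|\sigma_n^{1-r}\Delta W_{n+j}-rU^{r-1}Z_j\|\to0.
\]
The centered variables $Z_j$ are independent of $U$, and $\E U^{2r-2}\asymp1$. Hence the correlations converge to $\gamma_0(h)/\gamma_0(0)$. This sequence does not depend on the law of $\varepsilon_1$. Its spectral density has order $\lambda^{2-2d}$ by Theorem \ref{t2}, applied with normal innovations and $\mu=\delta_0$. \done

\subsection{Proofs of Theorems \ref{t2} and \ref{t3}}
For $0<u<\infty$ define
\[
s_u(\lambda)=\frac1{2\pi}\sum_{h\in\mathbb Z}e^{-ih\lambda}\,\E\cos(uX_{|h|}),\qquad m_u(h)=\frac{1-\E\cos(uX_{|h|})}{u^2}.
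\]
Put $s_\infty=1/(2\pi)$ and $m_0(h)=\sigma_{|h|}^2/2$. By (\ref{cf}), $s_u(\lambda)$ is jointly continuous for $u\in(0,\infty]$. For such $u$, the spectral density of $\gamma_u$ is
\begin{equation}\label{fu}
f_u(\lambda)=|1-e^{i\lambda}|^2(1+u^{-2})s_u(\lambda).
\end{equation}

\begin{lemma}\label{diff}
There is $u_0>0$ such that $|\Delta^im_u(h)|\le C\br{h}^{2H-i}$ for $0\le i\le3$, $0\le u\le u_0$ and $h\in\mathbb Z$.
\end{lemma}

\pf{Proof.} The bound $0\le m_u(h)\le\sigma_{|h|}^2/2$ settles the case $i=0$ and the case of bounded $h$. The case $u=0$ follows by a limit. So let $u>0$, $i\ge1$, and, by symmetry, let $h$ be large and positive. We must show that $|\Delta^i\Phi_h(u)|\le Cu^2h^{2H-i}$.

If $uh^{d-1}>u_0$, then (\ref{cf}) gives $|\Delta^i\Phi_h(u)|\le Ce^{-ch}$, while $u^{-2}\le Ch$. This suffices. Otherwise, by (\ref{rep}) and for $u_0$ small, we may use $L=\log\chi$ and write
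\[
\mathcal L_h:=\log\Phi_h(u)=\sum_{0\le j<h}L(ub_j)+\sum_{j\ge0}L(u(b_{j+h}-b_j)).
\]
On the range of the arguments, $|L(x)|\le Cx^2$, $|L'(x)|\le C|x|$, and $L''$, $L'''$ are bounded.

We use the chain rule for differences, which follows from Taylor's formula. Let $M_l$ bound $|F^{(l)}|$ on the convex hull of the values $x_h$ involved, and let $\delta_l$ bound their $l$th differences. Then $\Delta^iF(x_h)$ is bounded, for $i=1,2,3$ respectively, by a constant times
\[
M_1\delta_1,\qquad M_1\delta_2+M_2\delta_1^2,\qquad M_1\delta_3+M_2\delta_1\delta_2+M_3\delta_1^3.
\]
The $i$th difference of the first sum in $\mathcal L_h$ is $\Delta^{i-1}L(ub_{h-1})=\mathcal O(u^2h^{2H-i})$. The $i$th difference of the $j$th term in the second sum is at most $Cu^2$ times
\[
\{|b_{j+h}-b_j|+(j+h)^{d-2}\}(j+h)^{d-1-i}+I(i\ge2)(j+h)^{2d-2-i}+I(i=3)\,u(j+h)^{3d-6}.
\]
Sum over $j$. For the first term use the Cauchy--Schwarz inequality and $\sum_j(b_{j+h}-b_j)^2\le\sigma_h^2$. For the last one use $uh^{d-1}\le u_0$. We get $|\Delta^i\mathcal L_h|\le Czh^{-i}$, where $z=u^2h^{2H}\le u_0^2h$. Finally apply the chain rule to the exponential function. By (\ref{cf}) we may take $M_l=e^{-cz}$, and so $|\Delta^i\Phi_h(u)|\le Ce^{-cz}(z+z^3)h^{-i}\le Czh^{-i}$. \done

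\begin{lemma}\label{pos}
$s_u(0)>0$ for every $0<u<\infty$.
\end{lemma}

\pf{Proof.} We have $2\pi s_u(0)=\lim n^{-1}\|\sum_{t=1}^ne^{iuX_t}\|^2$. The projections $\mathcal P_1,\dots,\mathcal P_n$ are orthogonal. Taking out the factor $e^{iuX_{j-1}}$ shows that
\[
\Big\|\mathcal P_j\sum_{t=1}^ne^{iuX_t}\Big\|=\Big\|\mathcal P_1\sum_{t=1}^{n-j+1}e^{iuX_t}\Big\|.
\]
Hence $2\pi s_u(0)\ge\|D\|^2$, where $D=\sum_{h\ge0}\mathcal P_1e^{iuX_{h+1}}$. Explicitly,
\[
D=\sum_{h\ge0}\pi_h(u)\big(e^{iub_h\varepsilon_1}-\chi(ub_h)\big)\exp\Big\{iu\sum_{j\ge1}(b_{h+j}-b_{j-1})\varepsilon_{1-j}\Big\}.
\]

Suppose that $D=0$ almost surely. Fix $J$, and view $D$ as a function of $(\varepsilon_1,\dots,\varepsilon_{1-J})\in\R^{J+1}$ with the earlier innovations fixed. It is an absolutely convergent series of exponentials. It is also entire, because (\ref{cf}) gives $\sum_h|\pi_h(u)|\exp(C\br{h}^{d-1})<\infty$ for every $C$. For almost every choice of the earlier innovations it vanishes on a set of positive Lebesgue measure, and hence everywhere. The coefficients of each frequency therefore sum to zero.

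Consider the frequency $u(b_0,b_1-b_0,\dots,b_J-b_{J-1})$, whose first coordinate is nonzero. The term $h=0$ contributes a coefficient of modulus one. The other contributions come from
\[
S_J=\{h\ge1:\ b_{h+j}=b_j\text{ for }0\le j\le J\}.
\]
So $\sum_{h\in S_J}|\pi_h(u)|\ge1$ for all $J$. The sets $S_J$ decrease and $\sum_h|\pi_h(u)|<\infty$, so they have a common element. Thus $(b_j)_{j\geq0}$ is periodic. Since $\Delta b_j\to0$, it is identically one. But then $D=(e^{iu\varepsilon_1}-\chi(u))/(1-\chi(u))\ne0$, a contradiction. \done

\pf{Proof of Theorem \ref{t2}.} We show that, uniformly in $u\in[0,\infty]$ and $0<\lambda\le\lambda_0$,
\begin{equation}\label{kern}
f_u(\lambda)\asymp\lambda^2\max\{\lambda^H,\min(u,1)\}^{-2-1/H}.
\end{equation}
Integrating (\ref{kern}) against $\mu$ then gives (\ref{two}), by Fubini's theorem and the identity $x^{-2-1/H}=1+(2+1/H)\int_x^1v^{-3-1/H}dv$.

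Take a smooth even function $\omega_0$ which equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\omega(x)=\omega_0(x)-\omega_0(2x)$. For $0<\lambda\le\pi$ we have $\sum_h\omega_0(h/N)e^{-ih\lambda}\to0$ as $N\to\infty$. Since $m_u(0)=0$, it follows that
\begin{equation}\label{dyad}
\lambda^{2H+1}u^{-2}s_u(\lambda)=-\frac1{2\pi}\sum_{l\in\mathbb Z}\ \lambda\sum_h\omega(2^{-l}\lambda h)\,\lambda^{2H}m_u(h)\,e^{-ih\lambda}.
\end{equation}
Let $u\le u_0$. Estimate the $l$th term by Lemma \ref{diff}, directly if $l\le0$ and after three summations by parts if $l>0$. It is at most $C2^{(2H+1)l}\min(1,2^{-3l})$. This is summable in $l$ because $H<1$.

In particular $f_u(\lambda)\le C\lambda^{1-2H}$ for $0<u\le u_0$ and $0<\lambda\le\pi$. By (\ref{dyad}), $f_u(\lambda)$ has a limit $f_0(\lambda)$ as $u\downarrow0$. By dominated convergence, $f_0$ is the spectral density of $\gamma_0$. So $f_\mu=\int f_u\,\mu(du)$ is that of $\gamma_\mu$, and it is enough to prove (\ref{kern}) for $u>0$.

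By (\ref{fu}), it suffices to show that every sequence $(u,\lambda)$ with $\lambda\to0$ has a subsequence along which
\[
(1+u^{-2})s_u(\lambda)\max\{\lambda^H,\min(u,1)\}^{2+1/H}
\]
has a finite positive limit. There are three cases.

(a) $u\lambda^{-H}\to z\in[0,\infty)$. The central limit theorem and the uniform integrability of $X_h^2/\sigma_h^2$ give
\[
\lambda^{2H}m_u([x/\lambda])\to z^{-2}\big(1-e^{-\sigma^2z^2|x|^{2H}/2}\big),
\]
where the right side is extended continuously to $z=0$. Each term of (\ref{dyad}) is a Riemann sum. By the summable bound above, (\ref{dyad}) converges to
\[
-\frac1{2\pi}\sum_l\int\omega(2^{-l}x)\,z^{-2}\big(1-e^{-\sigma^2z^2|x|^{2H}/2}\big)e^{-ix}dx,
\]
and this expression is continuous in $z\ge0$. For $z>0$ it equals $z^{-2}P_z(1)$ by Fourier inversion. By (\ref{stable}) it is positive for all $z\ge0$.

(b) $u\to0$ and $u\lambda^{-H}\to\infty$. Take Riemann sums with mesh $u^{1/H}$. The central limit theorem and (\ref{cf}) give $u^{1/H}s_u(\lambda)\to P_1(0)>0$.

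(c) $u\to u_*\in(0,\infty]$. Then $s_u(\lambda)\to s_{u_*}(0)$, which is positive by Lemma \ref{pos} or by the definition of $s_\infty$. \done

\pf{Proof of Theorem \ref{t3}.} By Theorem \ref{t1}, the correlation at lag $h$ is $\gamma_{\mu_R}(h)/\gamma_{\mu_R}(0)+o(1)$ with $R=\sigma_n$. The probability measures on $[0,\infty]$ form a compact set, and $\gamma_u(h)$ is continuous in $u$. So every subsequential limit is $\gamma_\mu/\gamma_\mu(0)$ for a limit point $\mu$ of $\mu_R$. Part (i) follows from (\ref{two}) and $0\le\mu([0,v])\le1$.

If $k$ is finite, the integrand in (\ref{two}) is $v^{-1-2k-1/H+o(1)}$. The bracket in (\ref{two}) is then $\lambda^{-1-2kH+o(1)}$ when $kH\ge-1/2$. It is bounded when $kH<-1/2$, and also when $k=-\infty$. This proves (ii) and the first claim of (iii). The rest of (iii) follows by integrating $v^{-1-2k-1/H}$. \done

\subsection{Proof of Theorem \ref{t4}}
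For $0\le A\le\nu-2$, put $\|f\|_{A,n}^2=\int f(x)^2\br{x/n^H}^{-A}dx$.

\begin{lemma}\label{dens}
Every nonzero linear form $\xi$ has a density bounded by $C/\|\xi\|$. For $1\le s\le t\le n$,
\begin{align}
\E f(X_t)^2&\le Ct^{-H}\|f\|_{A,n}^2,\label{e0}\\
\E(f(X_t)-f(X_s))^2&\le C(t-s)^{2H}t^{-H}\|f'\|_{A,n}^2,\label{eL}
\end{align}
where $f$ is locally absolutely continuous in (\ref{eL}). If $f\in L^2(\R)$ and $\hat f=0$ on $(-v,v)$, $0<v\le1$, then for every finite set $T$ of positive integers,
\begin{equation}\label{eH}
\sum_{s,t\in T}|\E f(X_s)f(X_t)|\le C|T|^{1-H}v^{-1/H}\|f\|^2.
\end{equation}
\end{lemma}

\pf{Proof.} If one term of $\xi$ carries at least a quarter of its variance, use the boundedness of $p$. Otherwise split the terms into two groups, each with at least a quarter of the variance. The bound on $\chi$ gives $|\E e^{iu\xi}|\le(1+cu^2\|\xi\|^2)^{-1}$, and we invert the Fourier transform.

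Suppose that $t$ is large and $t/2\le s\le t$. Let $\xi=(1-\theta)X_s+\theta X_t$ with $0\le\theta\le1$. The coefficients of $\varepsilon_j$ in $\xi$, $1\le j\le t/4$, have modulus at least $ct^{d-1}$. So the innovations can be split into two groups, each contributing at least $ct^{2H}$ to the variance of $\xi$. Split any linear form $\zeta=\zeta_1+\zeta_2$ accordingly. Let $F\ge0$ and $0\le q\le\nu$. To bound $\E[|\zeta_1|^qF(\xi)]$, integrate first over the second group; for $\zeta_2$, use the first group. We get
\[
\E[|\zeta|^qF(\xi)]\le C\|\zeta\|^qt^{-H}\int F.
\]
Take $F=f^2\br{\cdot/n^H}^{-A}$ and apply this to $\zeta=\xi$ and $\zeta=X_t-X_s$. With H\"older's inequality we obtain (\ref{e0}) and
\[
\E[(X_t-X_s)^2f(\xi)^2]\le C(t-s)^{2H}t^{-H}\|f\|_{A,n}^2.
\]
Replacing $f$ by $f'$ and integrating over $\theta$ gives (\ref{eL}).

For bounded $t$, the density of $X_t$ is $\E p(x-X_t+\varepsilon_t)\le C\br{x}^{-\nu}$, which gives (\ref{e0}). In the remaining nontrivial cases of (\ref{eL}) we have $t-s\ge ct$. It is then enough to take expectations in
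\[
(f(X_t)-f(X_s))^2\le|X_t-X_s|\,\br{(|X_s|+|X_t|)/n^H}^A\|f'\|_{A,n}^2.
\]

For (\ref{eH}), let $s\le t$, $h=t-s$ and $s'=\max(s,[t/2])$. Then $\E(f(X_t)|\mathcal F_{s'})=f_1(\xi)$, where $\xi=\E(X_t|\mathcal F_{s'})$ and $\hat f_1=\pi_{t-s'}\hat f$. Here $t-s'\ge h/2$, and $\|\xi\|\ge ct^H$ for large $t$. The density bound and (\ref{cf}) give
\[
|\E f(X_s)f(X_t)|\le\|f(X_s)\|\,\|f_1(\xi)\|\le Cs^{-H}\|f\|^2\exp\{-c\min(v^2h^{2H},h)\}.
\]
For bounded $t$, the same final bound follows from (\ref{e0}). Sum over $h\ge0$ and then over $s\in T$. \done

We next need a law of large numbers for functions of the position and of nearby increments. The comparison with a smoothed occupation time follows Jeganathan (2004) and Wang and Phillips (2009). Let $\ell\to\infty$ with $\ell=o(n)$, and let
\[
\Theta_t=\ell^{-H}\sum_{0\le j\le C\ell}\alpha_{n,j}(X_{t+j}-X_t),\qquad\sum_j|\alpha_{n,j}|\le C,\qquad\|\Theta_t\|\to\tau.
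\]
Let $F(x,\theta)$ be bounded and continuous, and zero for large $|x|$. Put $\bar F(x)=\E F(x,\tau\mathcal N)$, with $\mathcal N$ standard normal, and
\[
S_n(F,\rho)=\frac1{n\rho}\sum_{t=1}^nF\Big(\frac{X_t}{\rho n^H},\Theta_t\Big).
\]
Fix a continuous, compactly supported probability density $F_0(x)$, and let $L_n=S_n(F_0,(\ell/n)^H)$.

\begin{lemma}\label{lln}
In $L^2$,
\[
S_n(F,1)-S_n(\bar F,1)\to0,\qquad S_n(F,(\ell/n)^H)-L_n\int\bar F\to0.
\]
Moreover, $L_n$ converges in law to a finite and almost surely positive variable.
\end{lemma}

\pf{Proof.} Let each of $\rho_n,\rho_n'$ be either $(\ell/n)^H$ or a positive constant, and call their limits $\rho,\rho'$. Let $p_{y,y'}$ be the density of $(B_y,B_{y'})$. For $F_1,F_2$ as above, we claim that
\begin{equation}\label{mom}
\E S_n(F_1,\rho_n)S_n(F_2,\rho_n')\to\iint\bar F_1(x)\bar F_2(x')\Gamma(\rho x,\rho'x')\,dx\,dx',
\end{equation}
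where $\Gamma=\int_0^1\int_0^1p_{y,y'}\,dy\,dy'$.

For $s<t$, conditioning on $\mathcal F_s$ and Lemma \ref{dens} bound the density of $n^{-H}(X_s,X_t)$ by $C(s/n)^{-H}((t-s)/n)^{-H}$. This bound is integrable and passes to $p_{y,y'}$, so $\Gamma$ is bounded and continuous. The terms $s=t$ contribute $\mathcal O(1/(n\rho_n))=o(1)$ to (\ref{mom}). By dominated convergence, it suffices to treat one term, with $s=[ny]$, $t=[ny']$ and $0<y<y'$.

Lemma \ref{diff} with $u=0$ bounds the first and second differences of $\sigma_h^2$. It shows that the covariances of $n^{-H}X_s$ and $n^{-H}X_t$ with $\Theta_s$ and $\Theta_t$ are $\mathcal O((\ell/n)^H+(\ell/n)^{1-H})$. It also gives $\Cov(\Theta_s,\Theta_t)=\mathcal O((\ell/n)^{2-2H})$. By Lindeberg's theorem, the characteristic function $\Xi_n(w,v)$ of $(n^{-H}X_s,n^{-H}X_t,\Theta_s,\Theta_t)$ tends to
\[
e^{-\tau^2|v|^2/2}\,\E e^{i(w_1B_y+w_2B_{y'})},\qquad w,v\in\R^2.
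\]

Fix $v$ and a small $\epsilon>0$. If $|w_2|\ge\epsilon|w|$, consider the innovations with times in $(s,(s+t)/2]$. Otherwise consider those with times in $(0,s/2]$. In both cases their coefficients in $n^{-H}(w_1X_s+w_2X_t)$ have modulus at least $c|w|n^{-1/2}$. At least half of them have coefficients $\mathcal O(n^{-1/2})$ in $v_1\Theta_s+v_2\Theta_t$, because this form has bounded variance. Hence $|\Xi_n(w,v)|\le(1+c|w|^2/n)^{-cn}\le C|w|^{-4}$ for large $|w|$ and $n$. Fourier inversion in $w$ now gives
\[
q_n(x,v):=(2\pi)^{-2}\int e^{-iw\cdot x}\,\Xi_n(w,v)dw\to p_{y,y'}(x)e^{-\tau^2|v|^2/2},
\]
uniformly in $x\in\R^2$.

Let $\zeta=(X_s/\rho_n,X_t/\rho_n')/n^H$. Take a continuous, compactly supported $\omega\ge0$ on $\R^2$ which equals one wherever $F_1F_2$ can be nonzero. Weight the law of $(\zeta,\Theta_s,\Theta_t)$ by $\omega(\zeta)/(\rho_n\rho_n')$. The resulting finite measure has Fourier transform $\int\omega(x)e^{iw\cdot x}q_n((\rho_nx_1,\rho_n'x_2),v)dx$. By L\'evy's continuity theorem it converges weakly to
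\[
\omega(x)p_{y,y'}(\rho x_1,\rho'x_2)dx\otimes N(0,\tau^2)\otimes N(0,\tau^2).
\]
Integrating $F_1F_2$ proves (\ref{mom}). The two $L^2$ statements follow on applying (\ref{mom}) to $F-\bar F$ and to $F-F_0\int\bar F$.

By (\ref{mom}) again, $\lim_{\epsilon\to0}\lim_n\|L_n-S_n(F_0,\epsilon)\|=0$. For fixed $\epsilon$, $S_n(F_0,\epsilon)$ converges in law to $\epsilon^{-1}\int_0^1F_0(B_y/\epsilon)dy$. This follows from the finite-dimensional convergence and $\|X_t-X_s\|\le C|t-s|^H$. As $\epsilon\to0$, these integrals converge in $L^2$, since $\Gamma$ is continuous. The limit is $L(1)$, where $L(y)$ is the local time of $B$ at zero up to time $y$. So $L_n$ converges in law to $L(1)$, and $\E L(1)>0$.

By self-similarity, the nested events $\{L(1/2)>0\}$ and $\{L(1)>0\}$ have equal probability. The second event is therefore invariant under the map $B_y\mapsto2^HB_{y/2}$. This map is mixing, because $B$ is Gaussian and $\Cov(2^{jH}B_{y/2^j},B_{y'})\to0$ as $j\to\infty$. Hence $L(1)>0$ almost surely. \done

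We study the periodogram through filters. Given a function $f$, extend the sequence $x_t=f(X_t)$, $1\le t\le n$, with period $n$. For an integer $\ell\ge1$ and $a\ge0$, put
\[
Z_t=\sum_{j=0}^{\ell-1}(x_{t+\ell+j}-x_{t+j}),\qquad Q_a(f)=\sum_{t=1}^n(Z_t+Z_{t+[a\ell]})^2.
\]
Write $Z_t+Z_{t+[a\ell]}=\sum_{0\le j<\ell_a}\psi_jx_{t+j}$, where $\ell_a=2\ell+[a\ell]$. The weights are bounded and sum to zero. As $\ell\to\infty$, $\psi_{[\ell y]}$ converges almost everywhere to a step function $\psi(y)$ with
\[
|\hat\psi(x)|^2=(2+2\cos ax)\Psi(x),\qquad\Psi(x)=16x^{-2}\sin^4(x/2).
\]
Let $c(a,\delta)=\int|\hat\psi(x)|^2|x|^{-2\delta}dx$. Finally, let $N(\ell)=\kappa_n\ell^{1+2\tilde d}$, where $\kappa_n=n^{1-H}$ for type A and $\kappa_n=n^{1+2\beta H}$ for type B.

\begin{lemma}\label{filt}
Assume the conditions of Theorem \ref{t4}.

(i) $\E Q_0(K)\le CN(\ell)$ for $1\le\ell\le n/4$.

(ii) If $\ell\to\infty$ and $\ell=o(n)$, there are variables $\Lambda_n\ge0$ with $\Lambda_n+1/\Lambda_n=\mathcal O_P(1)$ such that, for every $a\ge0$,
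\[
Q_a(K)/N(\ell)=\Lambda_nc(a,\tilde d)+o_P(1).
\]
\end{lemma}

\pf{Proof.} Fix $a$, and let $2\ell_a\le n$. Write $Q_a=Q^\circ+Q^\bullet$, where $Q^\circ$ contains the terms $t\le n-\ell_a$. The remaining terms involve only the first and the last $\ell_a$ observations. The square roots of $Q^\circ$, of $Q^\bullet$ and of their means are seminorms in $f$. By (\ref{e0}) and (\ref{eL}),
\begin{equation}\label{Q1}
\E Q_a(f)\le C\ell^2n^{1-H}\|f\|_{A,n}^2,\qquad\E Q^\circ(f)\le C\ell^{2+2H}n^{1-H}\|f'\|_{A,n}^2.
\end{equation}

In $Q^\bullet(f)$, replace the first $\ell_a$ observations by $f(X_1)$ and the last $\ell_a$ by $f(X_n)$. The result is $q_\ell J(f)^2$, where $J(f)=f(X_n)-f(X_1)$ and $q_\ell=\sum_i(\sum_{j\le i}\psi_j)^2\le C\ell^3$. Plancherel's theorem gives $q_\ell\sim\ell^3c(a,1)/(2\pi)$. By (\ref{eL}), the error of this replacement satisfies
\begin{equation}\label{Q2}
\big\|Q^\bullet(f)^{1/2}-q_\ell^{1/2}|J(f)|\big\|^2\le C\ell^{3+H}\|f'\|_{A,n}^2.
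\end{equation}

\emph{Type A: bounds and end terms.} Take the weight exponent $A=0$. For an interval $S\subset(0,\infty)$ bounded away from zero, let $K_S\in L^2(\R)$ have Fourier transform $(1+1/(iu))\hat g(u)I(|u|\in S)$. Let $K_{(0,v]}=K-K_{(v,\infty)}$. Since $K'=g'+g$, the derivative of $K_{(0,v]}$ has Fourier transform $(1+iu)\hat g(u)I(|u|\le v)$. For $0<v\le1$ we thus have
\[
\|K_{(0,v]}'\|\le Cv^{1-k},\qquad\|K_{(v,2v]}\|\le Cv^{-k},\qquad\sup|K_{(v,2v]}|\le Cv^{1/2-k}.
\]
Apply (\ref{eH}) to the dyadic pieces of $K_{(v,\infty)}$, keeping the frequencies above $1$ in one piece. The bounds for the seminorms form a geometric series, because $k+1/(2H)=\tilde d/H>0$. Apply (\ref{Q1}) to $K_{(0,v]}$. With $v=z\ell^{-H}\le1$, we obtain
\begin{equation}\label{Q3}
\begin{gathered}
\E Q^\circ(K_{(0,v]})\le CN(\ell)z^{2-2k},\qquad\E Q^\circ(K_{(v,\infty)})\le CN(\ell)z^{-2\tilde d/H},\\
\E Q^\bullet(K_{(v,\infty)})\le CN(\ell)(\ell/n)^{1-H}z^{-2\tilde d/H}.
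\end{gathered}
\end{equation}

Let $J=J(K_{(0,\ell^{-H}]})$. By (\ref{Q2}) and (\ref{Q3}) with $z=1$,
\[
\|Q^\bullet(K)^{1/2}-q_\ell^{1/2}|J|\|^2\le CN(\ell)(\ell/n)^{1-H}.
\]
To estimate $J$, use (\ref{eL}) for the frequencies below $n^{-H}$, and the supremum bound for the dyadic pieces above $n^{-H}$. This gives $\|J\|\le C\int_{n^{-H}}^{2\ell^{-H}}u^{-k-1/2}du$, and so
\[
\ell^3\E J^2/N(\ell)\le C(\ell/n)^{1-H}\log^2(n/\ell)+C(\ell/n)^{2-2\tilde d}.
\]
Since $\tilde d\le1$, these bounds prove (i). In the setting of (ii), they show that
\begin{equation}\label{seam}
Q^\bullet(K)/N(\ell)=\Lambda_n^\bullet c(a,\tilde d)+o_P(1).
\end{equation}
Here $\Lambda_n^\bullet=0$ if $\tilde d<1$, and $\Lambda_n^\bullet=\ell^3J^2/(2\pi N(\ell))=\mathcal O_P(1)$ if $\tilde d=1$.

\emph{Type A: main term.} For $\omega\in L^2(\R)$ put $\omega_\ell(x)=\ell^{H(k-1/2)}\omega(x/\ell^H)$. By (\ref{Q1}),
\begin{equation}\label{Q4}
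\E Q^\circ(\omega_\ell)\le CN(\ell)\|\omega\|^2.
\end{equation}
First let $\omega$ be continuous with compact support. We have
\[
\frac{Q^\circ(\omega_\ell)}{N(\ell)}=\frac1{\ell^2}\sum_{i,j}\psi_i\psi_j\Big\{\frac1{n^{1-H}\ell^H}\sum_{t\le n-\ell_a}\omega\Big(\frac{X_{t+i}}{\ell^H}\Big)\omega\Big(\frac{X_{t+j}}{\ell^H}\Big)\Big\}.
\]
By (\ref{e0}), the expression in braces is bounded in $L^1$. Adding or removing $\mathcal O(\ell)$ of its terms changes it by $\mathcal O((\ell/n)^{1-H})$ in $L^1$. For $i=[\ell y]$ and $j=[\ell y']$, apply Lemma \ref{lln} with $F(x,\theta)=\omega(x)\omega(x+\theta)$ and $\Theta_t=\ell^{-H}(X_{t+|j-i|}-X_t)$. Here
\[
\int\bar F=\frac1{2\pi}\int|\hat\omega(u)|^2e^{-\sigma^2u^2|y-y'|^{2H}/2}du.
\]
Dominated convergence in $(y,y')$ gives, in $L^1$,
\begin{equation}\label{Q5}
\frac{Q^\circ(\omega_\ell)}{N(\ell)}-\frac{L_n}{2\pi}\iint|\hat\omega(u)|^2|\hat\psi(x)|^2P_u(x)\,dx\,du\to0.
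\end{equation}
By (\ref{Q4}), this extends to every $\omega\in L^2(\R)$.

Fix $M>1$, and let $\omega$ be the real function with $\hat\omega(u)=-ic_0u^{-1/2-k}I(1/M<u\le M)$ for $u>0$. Let $S=(\ell^{-H}/M,M\ell^{-H}]$. By the definition of type A, $\ell^{-H(k-1/2)}K_S(\ell^H\cdot)\to\omega$ in $L^2(\R)$. By (\ref{Q4}), we may replace $\omega_\ell$ by $K_S$ in (\ref{Q5}). By (\ref{Q3}), $\limsup_n\E Q^\circ(K-K_S)/N(\ell)\to0$ as $M\to\infty$. Finally, (\ref{stable}) gives
\[
\frac{|c_0|^2}\pi\int_0^\infty u^{-1-2k}P_u(x)du=c_1|x|^{-2\tilde d},\qquad c_1=\frac{|c_0|^2}\pi\int_0^\infty z^{-1-2k}P_z(1)dz,
\]
and $0<c_1<\infty$ because $k<1$ and $\tilde d>0$. Hence $Q^\circ(K)/N(\ell)=c_1L_nc(a,\tilde d)+o_P(1)$. This proves (ii) with $\Lambda_n=c_1L_n+\Lambda_n^\bullet$.

\emph{Type B.} Now $\tilde d=d$ and $N(\ell)=\kappa_n\ell^{2+2H}$. Take $A=2\beta+2$, so that $n^{1-H}\|g\|_{A,n}^2\le C\kappa_n$. Recall that $K=g+G$ and $G'=g$. By (\ref{Q1}) and (\ref{eL}),
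\[
\frac{\E Q_a(g)}{N(\ell)}\le C\ell^{-2H},\qquad\frac{\E Q^\circ(G)}{N(\ell)}\le C,\qquad\frac{\ell^3\E J(G)^2}{N(\ell)}\le C(\ell/n)^{2-2d}.
\]
For $f=G$, the right side of (\ref{Q2}) is at most $CN(\ell)(\ell/n)^{1-H}$. This proves (i), and also (\ref{seam}) with $J=J(G)$.

Let $g_\infty(x)=c_\pm|x|^\beta$ for $\pm x>0$. Then $n^{-\beta H}g(n^Hx)\to g_\infty(x)$ in $L^2(\br{x}^{-A}dx)$. Choose a smooth, compactly supported $\omega$ close to $g_\infty$ in this space, and let $f'(x)=n^{\beta H}\omega(x/n^H)$. By (\ref{Q1}), $\limsup_n\E Q^\circ(G-f)/N(\ell)$ is as small as we wish. Taylor's formula gives
\[
n^{-\beta H}\{f(X_{t+j})-f(X_t)\}=\omega(X_t/n^H)(X_{t+j}-X_t)+\mathcal O(n^{-H}|X_{t+j}-X_t|^2).
\]
Put $\Theta_t=\ell^{-1-H}\sum_j\psi_j(X_{t+j}-X_t)$. Since fourth moments are finite,
\[
\frac{Q^\circ(f)}{N(\ell)}=\frac1n\sum_{t=1}^n\omega(X_t/n^H)^2\Theta_t^2+o_P(1).
\]
By the spectral representation of $B$, we have $\|\Theta_t\|^2\to\|\int\psi(y)B_ydy\|^2=c_2c(a,d)$, where $c_2>0$ does not depend on $a$. As $\E\Theta_t^4\le C$, we may truncate $\Theta_t^2$ and apply Lemma \ref{lln}. This replaces $\Theta_t^2$ by $c_2c(a,d)$. Now let $\omega\to g_\infty$ and use (\ref{e0}). We get
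\[
\frac{Q^\circ(K)}{N(\ell)}=\Lambda_n^\circ c(a,d)+o_P(1),\qquad\Lambda_n^\circ=\frac{c_2}n\sum_{t=1}^ng_\infty(X_t/n^H)^2.
\]
The same approximation shows that $\Lambda_n^\circ$ converges in law to $c_2\int_0^1g_\infty(B_y)^2dy$. This limit is almost surely positive, by the scaling argument in Lemma \ref{lln}. Take $\Lambda_n=\Lambda_n^\circ+\Lambda_n^\bullet$. \done

\pf{Proof of Theorem \ref{t4}.} Let $\Psi_\ell(\lambda)=4\sin^4(\ell\lambda/2)/\sin^2(\lambda/2)$, with $\Psi_\ell(0)=0$. Parseval's identity gives
\begin{equation}\label{pars}
Q_a(K)=\frac1n\sum_{-n/2<j\le n/2}\{2+2\cos([a\ell]\lambda_j)\}\Psi_\ell(\lambda_j)I_j.
\end{equation}
For $1\le J\le n/2$, take $\ell=\max(1,[n/(4J)])$. Then $\Psi_\ell(\lambda_j)\ge c(n/J)^2$ for $J\le j\le\min(2J,n/2)$. By Lemma \ref{filt}(i),
\begin{equation}\label{block}
\sum_{J\le j\le\min(2J,n/2)}\E I_j\le Cn\kappa_n(n/J)^{2\tilde d-1}.
\end{equation}

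From now on let $\ell=[n/(2\pi m)]$. On the event $\Lambda_n>0$, whose probability tends to one, define a measure on $[0,\infty)$ by
\[
M_n=\frac1{\Lambda_nnN(\ell)}\sum_{-n/2<j\le n/2}\Psi_\ell(\lambda_j)I_j\,\delta_{\ell|\lambda_j|}.
\]
By (\ref{pars}) and Lemma \ref{filt}(ii), used at $a$ and at $0$,
\[
\int\cos(x[a\ell]/\ell)M_n(dx)\to2\int_0^\infty\cos(ax)\Psi(x)x^{-2\tilde d}dx
\]
in probability. We have $\Psi_\ell(\lambda)\le C\min(\ell^4\lambda^2,\lambda^{-2})$ for $|\lambda|\le\pi$. So (\ref{block}) and $\tilde d>0$ give $\int xM_n(dx)=\mathcal O_P(1)$. The cosine transforms of $M_n$ therefore have Lipschitz constants $\mathcal O_P(1)$, and they converge locally uniformly in probability. By L\'evy's continuity theorem along almost surely convergent subsequences, $M_n$ converges weakly, in probability, to $2\Psi(x)x^{-2\tilde d}dx$.

Now $\ell\lambda_m\to1$, and $\ell^{-2}\Psi_\ell(x/\ell)\to\Psi(x)>0$ uniformly on compact subsets of $(0,2]$. Hence, for every $\delta$ and $0<\epsilon<1$,
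\[
\frac{\ell^2}{\Lambda_nnN(\ell)}\sum_{\epsilon m\le j\le m}(j/m)^{2\delta}I_j\to\int_\epsilon^1x^{2\delta-2\tilde d}dx
\]
in probability. Let $\delta>\tilde d-1/2$. By (\ref{block}),
\[
\frac{\ell^2}{nN(\ell)}\sum_{1\le j<\epsilon m}(j/m)^{2\delta}\,\E I_j\le C\epsilon^{1+2\delta-2\tilde d},
\]
so the convergence also holds with $\epsilon=0$ and the sum starting at $j=1$. Since $m^{-1}\sum_{j\le m}\log(j/m)\to-1$, we conclude that
\[
\mathcal R(\delta)-\mathcal R(\tilde d)\to2(\delta-\tilde d)-\log\{1+2(\delta-\tilde d)\}
\]
in probability. The limit is positive for $\delta\ne\tilde d$, and $\mathcal R$ is convex. Thus, for each small $\epsilon>0$, every minimizer lies in $(\tilde d-\epsilon,\tilde d+\epsilon)$ with probability tending to one. \done

\begin{thebibliography}{99}

\bibitem{DG} Dittmann, I. and Granger, C. W. J. (2002). Properties of nonlinear transformations of fractionally integrated processes. {\it J. Econometrics} {\bf 110} 113--133.

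\bibitem{GH} Granger, C. W. J. and Hallman, J. (1991). Nonlinear transformations of integrated time series. {\it J. Time Series Anal.} {\bf 12} 207--224.

\bibitem{HH} Ho, H.-C. and Hsing, T. (1997). Limit theorems for functionals of moving averages. {\it Ann. Probab.} {\bf 25} 1636--1669.

\bibitem{J} Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. {\it Ann. Probab.} {\bf 32} 1771--1795.

\bibitem{KPM} Kasparis, I., Phillips, P. C. B. and Magdalinos, T. (2014). Nonlinearity induced weak instrumentation. {\it Econometric Rev.} {\bf 33} 676--712.

\bibitem{K} K\"unsch, H. R. (1987). Statistical aspects of self-similar processes. In {\it Proceedings of the First World Congress of the Bernoulli Society} {\bf 1} 67--74. VNU Science Press, Utrecht.

\bibitem{MP} Miller, J. I. and Park, J. Y. (2010). Nonlinearity, nonstationarity, and thick tails: How they interact to generate persistence in memory. {\it J. Econometrics} {\bf 155} 83--89.

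\bibitem{PP} Park, J. Y. and Phillips, P. C. B. (1999). Asymptotics for nonlinear transformations of integrated time series. {\it Econometric Theory} {\bf 15} 269--298.

\bibitem{PS} Phillips, P. C. B. and Shimotsu, K. (2004). Local Whittle estimation in nonstationary and unit root cases. {\it Ann. Statist.} {\bf 32} 656--692.

\bibitem{R} Robinson, P. M. (1995). Gaussian semiparametric estimation of long range dependence. {\it Ann. Statist.} {\bf 23} 1630--1661.

\bibitem{SS} Sang, H. and Sang, Y. (2017). Memory properties of transformations of linear processes. {\it Stat. Inference Stoch. Process.} {\bf 20} 79--103.

\bibitem{V} Velasco, C. (1999). Gaussian semiparametric estimation of non-stationary time series. {\it J. Time Series Anal.} {\bf 20} 87--127.

\bibitem{WP} Wang, Q. and Phillips, P. C. B. (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. {\it Econometric Theory} {\bf 25} 710--738.

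\bibitem{W} Wiener, N. (1930). Generalized harmonic analysis. {\it Acta Math.} {\bf 55} 117--258.

\bibitem{Y1} Yadav, A. C., Ramaswamy, R. and Dhar, D. (2013). Memoryless nonlinear response: A simple mechanism for the $1/f$ noise. {\it Europhys. Lett.} {\bf 103} 60004.

\bibitem{Y2} Yadav, A. C., Ramaswamy, R. and Dhar, D. (2017). General mechanism for the $1/f$ noise. {\it Phys. Rev. E} {\bf 96} 022215. arXiv:1610.06346.

\bibitem{Z} Zolotarev, V. M. (1986). {\it One-dimensional Stable Distributions}. American Mathematical Society, Providence, RI.

\end{thebibliography}
\end{document}
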